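# Minimax Rates for Model Routing under Unknown Mixtures of Source Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A router sends each prompt to one of several domain experts, and should do as well as those experts however the domains are mixed at test time. We determine how much data this takes. Suppose prompts lie in $[0,1]^d$, the source densities are $\beta$-Hölder with respect to an arbitrary reference distribution that can be sampled, and the experts' expected scores are $\alpha$-Hölder. With a fixed number of domains, $n$ unscored prompts per domain and $m\le n$ scored prompts per domain, the minimax excess regret over all mixtures is, up to logarithmic factors,

$$n^{-\frac{\alpha+\beta}{d+\beta}}+m^{-1/2}.$$

This holds for all $\alpha\ge0$ and $\beta>0$, with no overlap assumption and no lower bound on any density. The first term is smaller than the optimal error for estimating the domains, the optimal error for estimating the scores, and even their product. The upper bound rests on a distribution-free product inequality for clipped stochastic gradient descent. We also show that covering skewed mixtures is polynomially harder than covering the balanced one.

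## 1 Introduction

A system with several specialized models must decide which one answers each prompt, usually before anyone knows how frequent each task will be. Dann, Mansour, Marinov and Mohri [2025] treated this as a problem of multiple-source adaptation (MSA) [Mansour et al., 2008]. They proved that one router can match the domain experts on every mixture, up to an error of order $\sqrt{\log\mathcal C_{\mathcal F}/n}$. Here $\mathcal C_{\mathcal F}$ is a covering number of a router class that contains the domain posteriors, and every expert is scored on all $n$ prompts of each domain.

That result leaves the sample complexity of the problem open. Routers are normally built by learning where a prompt comes from, or by learning how well each expert answers it. Must a robust router pay for one of these two learning problems?

We show that it need not, and we find the exact exponent under Hölder smoothness. For example, when $\alpha=\beta=d/3$, estimating either the densities or the scores to accuracy $\epsilon$ takes order $\epsilon^{-5}$ samples. Routing with excess regret $\epsilon$ on all mixtures takes $\widetilde\Theta(\epsilon^{-2})$. In every dimension, only $\widetilde O(\epsilon^{-2})$ prompts need scores.

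The reason is that regret is linear in the router. Mean-zero noise in the routing probabilities averages out, so the router can work at a resolution too fine for accurate estimation. This idea is known in statistics as undersmoothing. The difficulty here is that a router must output a probability vector, and clipping a noisy estimate turns its noise into bias. Moreover, where densities vanish, the domain posterior need not be smooth at all. These obstacles determine the denominator $d+\beta$.

Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 states the guarantees. Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Problem Formulation

### 2.1 Model Routing

There are $k$ source distributions $D_1,\dots,D_k$ on $\mathcal X=[0,1]^d$, with experts $\pi_1,\dots,\pi_k$ from a pool $\Pi$. The expected score of $\pi_j$ on prompt $x$ is $v_j(x)\in[0,1]$, and $v=(v_1,\dots,v_k)$. A router is a Borel map $f:\mathcal X\to\Delta_k$, where $\Delta_k$ is the probability simplex. For $\lambda\in\Delta_k$, let $D_\lambda=\sum_i\lambda_iD_i$ and

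$$\mathcal L(f,\lambda)=\sum_{i=1}^k\lambda_i\int\big(v_i-\langle f,v\rangle\big)\,dD_i,\qquad \mathcal E(f)=\max_{\lambda\in\Delta_k}\mathcal L(f,\lambda).$$

We call $\mathcal E(f)$ the *excess regret*. It is the domain-comparator objective (Option B) of Dann et al. Write $\mathrm{reg}(\cdot,D)$ for the regret on $D$ against the best model of $\Pi$. Then, for every $\lambda$,

$$\mathrm{reg}(f,D_\lambda)\le\sum_i\lambda_i\,\mathrm{reg}(\pi_i,D_i)+\mathcal E(f).$$

If each $\pi_i$ is the best model on $D_i$, then $\mathcal E(f)=\max_\lambda\mathrm{reg}(f,D_\lambda)$, because regret is convex in $\lambda$.

### 2.2 Smoothness and Data

Let $\mathcal H^s(L)$ be the usual Hölder ball of smoothness $s$ and radius $L$ on $\mathcal X$. For $s=0$ it consists of all Borel functions bounded by $L$.

**Assumption 1.** There is a probability measure $\mu$ on $\mathcal X$ such that $dD_i=\rho_i\,d\mu$, with $\rho_i\ge0$ and $\rho_i\in\mathcal H^\beta(L)$. Also $v_j\in\mathcal H^\alpha(L)$. Here $\alpha\ge0$ and $\beta>0$.

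The learner knows $\alpha,\beta,L$ and receives independent samples:

- $n$ unscored prompts from each $D_i$, and $n$ from $\mu$;
- $m\le n$ further prompts $x$ from each $D_i$, with scores $r_1,\dots,r_k\in[0,1]$ satisfying $\mathbb E[r_j\mid x]=v_j(x)$.

**What is the reference distribution?** It is arbitrary, and may be singular or discrete. A uniform $\mu$ gives smooth source densities, the setting suited to density-based MSA [Hoffman et al., 2018]. The pooled choice $\mu=\frac1k\sum_iD_i$ makes $\rho_i/k$ the domain posterior, the object learned in discriminative MSA [Cortes et al., 2021]. In both cases, sampling from $\mu$ requires no new source of data.

**Notation.** Constants may depend on $\alpha,\beta,d,L$, and $\widetilde O$ also hides powers of $\log n$. *Level $\ell$* refers to the partition of $\mathcal X$ into cubes of side $2^{-\ell}$. Put $d_0=\lceil\max(\alpha,\beta)\rceil$. By Taylor's theorem, there is a constant $C_0\ge1$ with the following property.

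> **(T)** On each cube of level $\ell$, each $\rho_i$ is uniformly within $C_02^{-\ell\beta}$ of a polynomial of degree at most $d_0$, and each $v_j$ is within $C_02^{-\ell\alpha}$ of one.

## 3 Algorithm

We assume $2\alpha+\beta\le d$ in the construction. Otherwise, we scale $\alpha$ and $\beta$ down until equality holds, keeping $d_0$ unchanged. Property (T) is preserved, and $(\alpha+\beta)/(d+\beta)$ becomes $1/2$. Set

$$M=\lceil(k+1)\log_2(n+1)\rceil,\qquad T=\lfloor n/(4M)\rfloor .$$

Let $h=2^{-\ell_*}$ be the smallest power of two that is at least $T^{-1/(d+\beta)}$, and let $\kappa=h^\beta$. Then

$$h^{-d}/T\le\kappa. \tag{1}$$

**Envelopes.** Half of the unscored prompts are used to compute pointwise bounds $\rho_j^-\le\rho_j\le\rho_j^+$ with $\rho_j^+\ge\kappa$ (Lemma 1). They locate $\rho_j$ to within five percent outside the set

$$N_j=\{\rho_j^-<0.95\,\rho_j^+\},$$

which has $D_j$-mass $\widetilde O(\kappa)$.

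**Clipped gradient descent.** Our subroutine takes feature matrices $\Phi(x)$, closed convex sets $\mathcal K(x)$ and a stochastic oracle $G$. Starting from $w_1=0$, it computes

$$y_t(x)=\mathrm{Proj}_{\mathcal K(x)}\big(\Phi(x)w_t\big),\qquad w_{t+1}=w_t+\eta\,G(y_t),\qquad \widehat y=\frac1T\sum_{t=1}^Ty_t. \tag{2}$$

The step size is large, of order $1/\log T$. The oracle sees the clipped prediction, so later steps compensate for earlier clipping.

**A router for a given mixture.** Fix $\lambda$. Put $\rho_\lambda=\sum_j\lambda_j\rho_j$, $\rho_\lambda^+=\sum_j\lambda_j\rho_j^+$ and $s_j=\lambda_j\rho_j^+/\rho_\lambda^+$. Define a region $W$, and a crude router $b$ on it, by

$$W=\Big\{\sum_js_j1_{N_j}\le0.05\Big\},\qquad b_j=\frac{s_j1_{N_j^c}}{\sum_ls_l1_{N_l^c}}.$$

For a set $Z$, let $\varphi_Z$ be the multiscale polynomial features of Lemma 2, of degree $P=d_0\lceil4\ln n\rceil$. They vanish outside $Z$. Each oracle call below uses fresh draws $J\sim\lambda$, $X'\sim D_J$ and $X_j\sim D_j$.

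*Outside $W$*, run (2) with

$$\mathcal K=\Delta_k,\qquad \Phi=k^{-1/2}I_k\otimes\varphi_{W^c}^\top,\qquad G(y_t)=\Phi(X')^\top\big(\mathbf 1_J-y_t(X')\big),$$

where $\mathbf 1_J$ is the $J$th basis vector. Set $f=\widehat y$ on $W^c$.

*Inside $W$*, treat each $j$ separately. Partition $W$ according to membership in $N_j$ and the powers of two $A,S$ for which

$$A/2<\rho_j^+\le A,\qquad S/2<\rho_\lambda^+\le S.$$

This gives $O(\log^2n)$ pieces. On a piece $Z$, let $\omega=\min(A,S)$ and $\theta=S\rho_j^+/(A\rho_\lambda^+)\in[1/2,2]$. Run (2) with scalar predictions and

$$\Phi=(b\otimes\varphi_Z)^\top,\qquad 
\mathcal K=\begin{cases}[0.9\,\theta,\ 1.2\,\theta]&\text{if }Z\cap N_j=\emptyset,\\ [0,\ 1.2\,\theta]&\text{if }Z\subseteq N_j,\end{cases}$$

$$G(y_t)=\frac\omega A\,\Phi(X_j)^\top-\frac\omega S\,y_t(X')\,\Phi(X')^\top .$$

Set $g_j=\lambda_j(A/S)\widehat y$ on $Z$. Finally, on $W$ define

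$$f=g+\Big(1-\sum_jg_j\Big)b. \tag{3}$$

This is a probability vector. Indeed, $0\le g_j\le1.2s_j$, so $\sum_jg_j\le1.2$. On $N_j$ we have $f_j=g_j\ge0$. Elsewhere, $f_j\ge0.9s_j-0.2s_j/0.95\ge0$.

All these runs can share the same $2T$ prompts per domain, and none uses a score.

**Algorithm 1: Routing for all mixtures**

1. Compute the envelopes. Divide the remaining unscored prompts into $M$ blocks of $2T$ prompts per domain, and fix an independent random seed for each block.
2. Let $\Lambda=\{\lambda\in\Delta_k:n\lambda\in\mathbb Z^k\}$. For $\lambda\in\Lambda$, write $f_{\lambda,i}$ for the router above, built from block $i$.
3. Let $\widehat{\mathcal L}$ be the empirical version of $\mathcal L$ on the scored prompts. Start with uniform weights $\lambda^{(1)}$.
4. For $t=1,\dots,n$:
   - Round $\lambda^{(t)}$ to some $\lambda\in\Lambda$ within $\ell_1$-distance $k/n$.
   - Let $f^{(t)}$ minimize $\widehat{\mathcal L}(\cdot,\lambda^{(t)})$ among $f_{\lambda,1},\dots,f_{\lambda,M}$.
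   - Update the weights by Hedge, with gains $\widehat{\mathcal L}(f^{(t)},\mathbf 1_i)$, $i\le k$.
5. Return $\bar f=\frac1n\sum_tf^{(t)}$.

The outer game follows Dann et al. The improvement comes from the routers $f_{\lambda,i}$.

## 4 Theoretical Analysis

### 4.1 Oracles

We first analyze (2) for arbitrary features and distributions. Let $\nu$ be a measure of total mass at most one, and suppose each $\Phi(x)$ has Frobenius norm at most one. Write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu)$, and put $\Phi^*u=\int\Phi^\top u\,d\nu$.

**Definition 1 (Residual oracle).** Let $B\ge1$. Suppose $y(x)\in\mathcal K(x)$, and each $\mathcal K(x)$ lies in the ball of radius $B$ about the origin. We call $G$ a *$B$-residual oracle for $y$* if, conditionally on the past,

$$\mathbb E\,G(y_t)=\Phi^*(y-y_t),\qquad |G(y_t)|\le B,\qquad \mathbb E\langle G(y_t),w\rangle^2\le B^2\|\Phi w\|_\nu^2\quad\text{for all }w.$$

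We measure how well the features approximate a function $u$ by

$$a(u)=\min_w\Big\{\|u-\Phi w\|_\nu+\frac{|w|}{\sqrt{\eta T}}\Big\}.$$

**Theorem 1 (Product inequality).** *Let $T\ge3$, $\gamma\in(0,1]$ and $\eta=\gamma^2/(12B^2\ln T)$. Run (2) with a $B$-residual oracle for $y$. For every fixed $u\in L^2(\nu)$, the following hold with an absolute constant $C$.*

*(a) In all cases,*
$$\mathbb E|\langle y-\widehat y,u\rangle_\nu|\le CB\Big(a(u)\sqrt{\nu(\mathcal X)}+\|u\|_\nu/\sqrt T\Big).$$

*(b) If $y$ is scalar and $[y-\gamma,y+\gamma]\subseteq\mathcal K$ holds $\nu$-almost everywhere, then*
$$\mathbb E|\langle y-\widehat y,u\rangle_\nu|\le C\Big(a(u)\,a(y)+B\|u\|_\nu/\sqrt T\Big).$$

In routing, $y$ is a rescaled domain posterior and $u$ is a difference of scores. Their two approximation errors multiply, although the iteration never sees $u$. Algorithm 1 uses $B=5$ and $\gamma=1/40$ in all runs.

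### 4.2 Guarantees

The exponent has a simple explanation. On a cube of side $h$, a density can be of order $h^\beta$ and vary by a constant factor. If $nh^{d+\beta}$ is small, the cube is probably unobserved. Scores vary by $h^\alpha$ within it, so routing there can lose $h^{\alpha+\beta}$ per unit volume. The next two theorems show that this loss is unavoidable and that nothing worse occurs.

**Theorem 2 (Upper bound).** *Under Assumption 1, with probability at least $1-3/n$, Algorithm 1 returns a router with*

$$\mathcal E(\bar f)\le\widetilde O\Big(k^{5/2}\,n^{-\min\{\frac{\alpha+\beta}{d+\beta},\,\frac12\}}\Big)+O\Big(\sqrt{\frac{k\log n}{m}}\Big).$$

**Theorem 3 (Lower bound).** *Let $k=2$, let $\mu$ be uniform and known, and let $L$ be a sufficiently large constant. For every learner, some instance satisfying Assumption 1 has*

$$\mathbb E\,\mathcal E(\widehat f)\ge c\Big(n^{-\frac{\alpha+\beta}{d+\beta}}+m^{-1/2}\Big),$$

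*where $c>0$ is a constant. If $m\le n^{(d+2\alpha)/(d+\beta)}$, the instance can also be taken to satisfy $\mu=(D_1+D_2)/2$.*

The condition on $m$ is automatic when $\beta\le2\alpha$. In the instances giving the first term, each expert is best on its own domain. That term therefore also bounds the regret against the best single model.

Duplicating the second domain and its expert extends the first statement to any fixed $k$, since it only multiplies the sample sizes by a constant.

**Corollary 1.** *For fixed $k\ge2$, sufficiently large $L$, all $\alpha\ge0$, $\beta>0$ and all $m\le n$, the minimax expected excess regret under Assumption 1 is*

$$\widetilde\Theta\Big(n^{-\frac{\alpha+\beta}{d+\beta}}+m^{-1/2}\Big).$$

*With $m=n$, it is $\widetilde O(n^{-1/2})$ if and only if $2\alpha+\beta\ge d$.*

| Quantity | Exponent of $1/n$ | At $\alpha=\beta=d/3$ |
|---|---|---|
| Optimal $L^1$ error for the densities | $\beta/(2\beta+d)$ | $1/5$ |
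| Optimal $L^1$ error for the scores | $\alpha/(2\alpha+d)$ | $1/5$ |
| Product of the two errors | sum of the above | $2/5$ |
| **Minimax excess regret** | $(\alpha+\beta)/(d+\beta)$ | $1/2$ |

*Table 1: Rates for $m=n$ and $2\alpha+\beta\le d$. The first two are classical [Stone, 1982; Tsybakov, 2009].*

The last exponent always exceeds the third, because their difference has the sign of $d(\beta^2-\alpha\beta+2\alpha^2)+4\alpha^2\beta$.

**Comparison with uniform convergence.** Suppose the posteriors of all mixtures lie in a fixed $\beta$-Hölder ball, as they do when the densities are bounded below. The covering-number bound of Dann et al. then gives $n^{-\beta/(2\beta+d)}$, which chaining would improve to $n^{-\beta/d}$ for $\beta<d/2$. Both bounds score all $n$ prompts, and neither benefits from $\alpha$. Theorem 2 does not need the posteriors to be smooth.

**Balanced vs. skewed mixtures.** With a pooled reference, the balanced mixture admits a faster rate.

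**Proposition 1.** *Let $\mu=\frac1k\sum_iD_i$, $\alpha,\beta\in(0,1]$ and $\alpha+\beta<d$. There is a router, trained without scores, with $\mathbb E\,\mathcal L(\widehat f,\lambda)=O(n^{-(\alpha+\beta)/d})$ for uniform $\lambda$.*

For a Lipschitz domain posterior and Lipschitz scores, with $d\ge3$, the balanced mixture thus costs $O(n^{-2/d})$. The proof of Theorem 3 gives a skewed mixture that costs $\Omega(n^{-2/(d+1)})$, even when its weights are announced in advance. The polynomial cost of robustness comes from having to serve such mixtures.

## 5 Conclusion

We determined the minimax exponent for routing under unknown mixtures at every level of Hölder smoothness. Matching the domain experts is polynomially easier than estimating the domains or the scores, and the nonparametric part of the cost is paid in unscored prompts.

The result is statistical: we have not optimized running time, logarithmic factors or the dependence on $k$. For the subclass with a pooled reference, the exact rate when $\beta>2\alpha$ and $m>n^{(d+2\alpha)/(d+\beta)}$ remains open.

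## A Related Work

**Multiple-source adaptation and routing.** The observation that the domain posterior matches the experts on a known mixture is due to Mansour et al. [2008]. Hoffman et al. [2018] and Cortes et al. [2021] give guarantees in terms of the error of a density estimator or a domain classifier. Dann et al. [2025], the closest work, use the complexity of the router class. Class-complexity bounds also appear in robust policy learning [Carranza and Athey, 2024] and in gating of generative models [Cortes et al., 2026]. We know of no earlier minimax rate for the problem in Section 2.

**Undersmoothing.** Bickel and Ritov [2003] study estimators whose linear functionals converge faster than the estimators themselves. Newey and Robins [2018] and McClean et al. [2024] obtain products of biases when estimating a scalar functional. For Hölder classes, the latter assume a covariate density bounded above and below. Their nuisance estimates need not be probability vectors. Rajaraman et al. [2020] exploit unbiasedness to imitate stochastic policies on finite state spaces. Niles-Weed and Berthet [2022] show that vanishing densities change the minimax exponent for Wasserstein density estimation.

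**Tools.** Iteration (2) is a stochastic update of GLM-tron type [Kakade et al., 2011]. Comparing it with a linear recursion follows Bach and Moulines [2013] and Dieuleveut and Bach [2016]. Lemma 1 uses barycentric spanners [Awerbuch and Kleinberg, 2008]. Theorem 3 uses Assouad's method, and Proposition 1 uses multiscale matching in the manner of Dudley [1969].

## B Theoretical Analysis

### B.1 Analysis of the Oracle

**Proof of Theorem 1.** Put $\Sigma=\Phi^*\Phi$, so that $\operatorname{tr}\Sigma\le\nu(\mathcal X)\le1$. The vectors $\xi_t=G(y_t)-\Phi^*(y-y_t)$ are martingale differences with $|\xi_t|\le2B$. For every $w$, the conditional variance of $\langle\xi_t,w\rangle$ is at most $B^2\|\Phi w\|_\nu^2$.

Let $w_u$ attain $a(u)$. Since $a(u)\le\|u\|_\nu$, we have $\|\Phi w_u\|_\nu\le2\|u\|_\nu$.

*Part (a).* The projection inequality gives, pointwise,

$$\langle\Phi w_t,y-y_t\rangle\le\langle y_t,y-y_t\rangle\le B^2/4.$$

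Also $\mathbb E|G(y_t)|^2\le B^2\operatorname{tr}\Sigma$. Expanding $|w_{t+1}|^2$ and summing, with $\eta\le1/2$, yields $\mathbb E|w_{T+1}|^2\le\eta TB^2\nu(\mathcal X)$. Since $w_{T+1}=\eta T\,\Phi^*(y-\widehat y)+\eta\sum_t\xi_t$,

$$\langle y-\widehat y,u\rangle_\nu=\langle y-\widehat y,u-\Phi w_u\rangle_\nu+\frac{\langle w_u,w_{T+1}\rangle}{\eta T}-\frac1T\sum_t\langle w_u,\xi_t\rangle .$$

By Cauchy–Schwarz, the first two terms have expected absolute value $O(Ba(u)\sqrt{\nu(\mathcal X)})$. The last has second moment at most $4B^2\|u\|_\nu^2/T$. This proves (a).

*Part (b).* We separate the noise from the rest of the iterate. Let $U=I-\eta\Sigma$, $z_1=0$, and

$$z_{t+1}=Uz_t+\eta\xi_t,\qquad \widetilde w_t=w_t-z_t,\qquad e_t=y_t-y-\Phi z_t.$$

Substituting in (2) gives

$$\widetilde w_{t+1}=\widetilde w_t-\eta\,\Phi^*e_t. \tag{4}$$

*Step 1: the noise is pointwise small.* Fix $x$ and $t$. Then

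$$\Phi(x)z_t=\eta\sum_{i<t}\langle U^{t-1-i}\Phi(x)^\top,\xi_i\rangle$$

is a martingale sum with increments at most $R=2\eta B$. Its predictable variation is at most $V=\eta B^2$, because $\eta\sigma\sum_{j\ge0}(1-\eta\sigma)^{2j}\le1$ for each eigenvalue $\sigma>0$ of $\Sigma$. The inequality of Freedman [1975] gives

$$\mathbb P(|\Phi(x)z_t|>\gamma)\le2\exp\Big(-\frac{\gamma^2}{2V+2R\gamma/3}\Big)\le2T^{-3}.$$

*Step 2: recursion (4) behaves like noiseless descent.* Wherever $|\Phi z_t|\le\gamma$, the point $y+\Phi z_t$ lies in $\mathcal K$. Hence

$$e_t=\mathrm{Proj}_{\mathcal K}(\Phi w_t)-\mathrm{Proj}_{\mathcal K}(y+\Phi z_t).$$

The two arguments differ by $\Phi\widetilde w_t-y$. Clipping is nondecreasing and 1-Lipschitz, so $e_t(\Phi\widetilde w_t-y)\ge e_t^2$ at such points.

At all points, the bounds $|w_t|\le T/12$ and $|z_t|\le T/6$ imply that $|e_t|$ and $|\Phi\widetilde w_t-y|$ are at most $BT$. Together with Step 1, this gives

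$$\mathbb E\langle e_t,\Phi\widetilde w_t-y\rangle_\nu\ge\mathbb E\|e_t\|_\nu^2-4B^2/T.$$

Let $w_y$ attain $a(y)$ and put $\delta=y-\Phi w_y$. Expand the square in (4), using $|\Phi^*e_t|\le\|e_t\|_\nu$ and $2|\langle e_t,\delta\rangle_\nu|\le\frac12\|e_t\|_\nu^2+2\|\delta\|_\nu^2$:

$$\mathbb E|\widetilde w_{t+1}-w_y|^2\le\mathbb E|\widetilde w_t-w_y|^2-\eta\,\mathbb E\|e_t\|_\nu^2+2\eta\|\delta\|_\nu^2+8\eta B^2/T.$$

Let $\bar e$ and $\bar z$ denote averages over $t\le T$. Summing and applying Jensen's inequality,

$$\frac{\mathbb E|\widetilde w_{T+1}-w_y|^2}{\eta T}+\mathbb E\|\bar e\|_\nu^2\le2a(y)^2+\frac{8B^2}T. \tag{5}$$

*Step 3: test against $u$.* We have $\widehat y-y=\bar e+\Phi\bar z$. Summing (4) gives $\eta T\,\Phi^*\bar e=-\widetilde w_{T+1}$, so

$$\langle\bar e,u\rangle_\nu=\langle\bar e,u-\Phi w_u\rangle_\nu-\frac{\langle w_u,\widetilde w_{T+1}\rangle}{\eta T}.$$

By (5) and $|w_y|\le\sqrt{\eta T}\,a(y)$, its expected absolute value is $O\big(a(u)(a(y)+B/\sqrt T)\big)$.

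Finally, $\bar z=\frac1T\sum_iH_i\xi_i$, where $H_i=\eta\sum_{0\le j<T-i}U^j$. Each $H_i$ is positive semidefinite and commutes with $\Sigma$, and $H_i\Sigma=I-U^{T-i}$. Thus $\Phi H_i\Phi^*$ has norm at most one on $L^2(\nu)$. Orthogonality of martingale differences gives

$$\mathbb E\langle\Phi\bar z,u\rangle_\nu^2\le\frac{B^2}{T^2}\sum_i\|\Phi H_i\Phi^*u\|_\nu^2\le\frac{B^2\|u\|_\nu^2}T.$$

Adding the two contributions and using $a(u)\le\|u\|_\nu$ proves (b). ∎

### B.2 Envelopes and Features

**Lemma 1.** *Let $D$ be a source with density $\rho$, and put $L'=L+3C_0$. From $\lceil n/2\rceil$ draws of $D$ and $n$ draws of $\mu$, one can construct functions $\rho^-,\rho^+$ such that, with probability at least $1-n^{-2}$,*

$$\rho^-\le\rho\le\rho^+,\qquad\kappa\le\rho^+\le L',\qquad\int_{\{\rho^-<0.95\rho^+\}}\rho^+\,d\mu=O(\kappa\log n).$$

**Proof.** All polynomials in this proof have degree at most $d_0$. They form a space of constant dimension $R$. Fix a constant $\epsilon\in(0,0.4)$ such that $\epsilon'=(1+\epsilon)^8-1$ satisfies $4R\epsilon'\le0.025$. We work on each of the $h^{-d}\le n$ cubes $Q$ of side $h$. A *test set* is a subset of $Q$ defined by two polynomial inequalities.

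We use the relative Vapnik–Chervonenkis inequality [Boucheron et al., 2005, Theorem 5.1]. For a class of VC dimension $V$ and $n$ draws, it states that with probability $1-\delta$, all sets in the class satisfy

$$|P-\widehat P|\le C\sqrt{\max(P,\widehat P)\,\big(V\log n+\log(1/\delta)\big)/n}.$$

Apply it to subsets of $Q$ defined by three polynomial inequalities, a class of constant VC dimension. Take a union bound over cubes, and integrate over level sets. For some $\tau=O(\log n/n)$, the following then holds with probability $1-n^{-2}$. For every test set $\Omega$ and every polynomial $q$ with $0\le q\le L'$ on $Q$, in each of the pairs

$$\big(D(\Omega),\widehat D(\Omega)\big),\qquad\Big(\int_\Omega q\,d\mu,\int_\Omega q\,d\widehat\mu\Big),$$

either member is at most $1+\epsilon$ times the other, plus $\tau$. We work on this event.

Put $K=6C_0\kappa/\epsilon$. Call a polynomial $q$ *plausible* if $\kappa\le q\le L'$ on $Q$ and, for every test set $\Omega$,

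$$\widehat D(\Omega)\le(1+\epsilon)^2\int_\Omega q\,d\widehat\mu+3\tau,$$

$$\int_\Omega q\,d\widehat\mu\le(1+\epsilon)^3\widehat D(\Omega)+3\tau\qquad\text{whenever }q>K\text{ on }\Omega.$$

On $Q$, let $\rho^+$ be the supremum of the plausible polynomials, and let $\rho^-$ be their infimum minus $3C_0\kappa$. If there are none, use $\rho^+=L'$ and $\rho^-=0$.

By (T), some polynomial $q^*$ satisfies $\rho+\kappa\le q^*\le\rho+3C_0\kappa$ on $Q$. Wherever $q^*>K$, we have $q^*\le(1+\epsilon)\rho$. Thus $q^*$ is plausible, which proves the first two claims.

Now let $q,q'$ be plausible and set $\Omega=Q\cap\{q>K\}\cap\{q>(1+\epsilon)^8q'\}$. Chaining the inequalities above,

$$\int_\Omega q\,d\mu\le(1+\epsilon)^7\int_\Omega q'\,d\mu+O(\tau)\le\frac1{1+\epsilon}\int_\Omega q\,d\mu+O(\tau).$$

Hence $\int_\Omega q\,d\mu=O(\tau)$. Applying this also with $q$ and $q'$ exchanged, we get on $Q$

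$$|q-q'|\le K+\epsilon'\rho^++\Gamma_{q,q'},\qquad\Gamma_{q,q'}\ge0,\qquad\int_Q\Gamma_{q,q'}\,d\mu=O(\tau). \tag{6}$$

It remains to make (6) uniform over plausible polynomials. Choose at most $R$ plausible $q_i$ such that the differences $q_i-q^*$ form a basis for the span of all such differences, with absolute determinant at least half the supremum. By Cramer's rule, every difference $q-q^*$ has coefficients of absolute value at most $2$ in this basis. Therefore

$$\rho^+-\rho^-\le3C_0\kappa+4\sum_i|q_i-q^*|\le0.025\rho^++O(\kappa)+\Gamma,$$

where $\Gamma\ge0$ and $\int_Q\Gamma\,d\mu=O(\tau)$. Where $\rho^-<0.95\rho^+$, this forces $\rho^+=O(\kappa+\Gamma)$. Integrating over all cubes gives $O(\kappa+h^{-d}\tau)$, which is $O(\kappa\log n)$ by (1). ∎

**Lemma 2.** *For every Borel set $Z$ and degree $P$, there is a feature map $\varphi_Z$, with $|\varphi_Z|\le1$ and vanishing off $Z$, that has the following property. Let $\epsilon_{-1}\ge\epsilon_0\ge\dots\ge\epsilon_{\ell_*}$. Suppose that, on $Z$, $|u|\le\epsilon_{-1}$ and $u$ is within $\epsilon_\ell$ of a level-$\ell$ piecewise polynomial of degree at most $P$, for each $0\le\ell\le\ell_*$. Then some $w$ satisfies*

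$$\sup_Z|u-\langle w,\varphi_Z\rangle|\le\epsilon_{\ell_*},\qquad|w|^2\le4(\ell_*+1)(P+1)^d\sum_{\ell=0}^{\ell_*}2^{\ell d}\epsilon_{\ell-1}^2.$$

**Proof.** Let $V_\ell$ be the space of these piecewise polynomials restricted to $Z$. Its dimension is at most $2^{\ell d}(P+1)^d$. By John's ellipsoid theorem, it has a Euclidean norm with

$$\sup_Z|q|\le|q|_\ell\le\sqrt{\dim V_\ell}\,\sup_Z|q|.$$

Let $\varphi_\ell(x)$ list the values at $x$ of an orthonormal basis. The first inequality gives $|\varphi_\ell(x)|\le1$. Concatenate the $\varphi_\ell$ and divide by $\sqrt{\ell_*+1}$ to obtain $\varphi_Z$.

Let $q_\ell$ be the approximants of $u$, with $q_{-1}=0$. Then $q_{\ell_*}=\sum_\ell(q_\ell-q_{\ell-1})$. The $\ell$th summand lies in $V_\ell$ and has supremum at most $2\epsilon_{\ell-1}$. The second inequality bounds its coefficients. ∎

### B.3 Analysis of Algorithm 1

**Lemma 3.** *Fix envelopes satisfying Lemma 1 for all sources. For every $\lambda$, the router $f$ of Section 3 satisfies*

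$$\mathbb E|\mathcal L(f,\lambda)|=\widetilde O\big(k^2\,T^{-\frac{\alpha+\beta}{d+\beta}}\big).$$

**Proof.** Let $p_j=\lambda_j\rho_j/\rho_\lambda$ be the domain posterior, defined $D_\lambda$-almost everywhere. Then $\mathcal L(f,\lambda)=\int\langle p-f,v\rangle\,dD_\lambda$. On $W$, put $u_j=v_j-\langle b,v\rangle$. Since $\sum_jp_j=1$, equation (3) gives

$$\mathcal L(f,\lambda)=\int_{W^c}\langle p-f,v\rangle\,dD_\lambda+\sum_j\int_W(p_j-g_j)u_j\,dD_\lambda. \tag{7}$$

Since $2\alpha\le d$, property (T), Lemma 2 and (1) give, for every set $Z$ and every $l$, a vector $w_l$ with

$$\sup_Z|v_l-\langle w_l,\varphi_Z\rangle|=O(h^\alpha),\qquad\frac{|w_l|^2}{\eta T}=\widetilde O\Big(\frac{h^{2\alpha-d}}T\Big)=\widetilde O(h^{2\alpha}\kappa). \tag{8}$$

*The region outside $W$.* Take $\nu=D_\lambda|_{W^c}$. By the definition of $W$,

$$\nu(\mathcal X)\le\int_{W^c}\rho_\lambda^+\,d\mu\le20\sum_j\lambda_j\int_{N_j}\rho_j^+\,d\mu=\widetilde O(\kappa).$$

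Because $\mathbb E[\mathbf 1_J\mid X']=p(X')$ and $|\mathbf 1_J-y_t|\le\sqrt2$, the update is a 5-residual oracle for $p$. By (8), $a(v)=\widetilde O(kh^\alpha\sqrt\kappa)$. Theorem 1(a) bounds the expected absolute value of the first term of (7) by $\widetilde O(kh^\alpha\kappa+\sqrt{k/T})$.

*The oracle on a piece of $W$.* Fix $j$ and a nonempty piece $Z$. Define

$$\nu=\frac\omega S\,D_\lambda|_Z,\qquad y=\frac{S\rho_j}{A\rho_\lambda}.$$

Then $\nu(\mathcal X)\le\min\{1,\omega\mu(Z)\}$. On $W$ we have $\rho_\lambda\ge0.95^2\rho_\lambda^+\ge0.9\rho_\lambda^+$. Thus

$$y/\theta=(\rho_j/\rho_j^+)(\rho_\lambda^+/\rho_\lambda)$$

lies in $[0,1/0.9]$, and is at least $0.95$ off $N_j$. Hence $y\in\mathcal K$, with margin at least $1/40$ if $Z\cap N_j=\emptyset$.

On $Z$ we have $(\omega/A)\,dD_j=y\,d\nu$, so $\mathbb EG(y_t)=\Phi^*(y-y_t)$. Since $0\le y,y_t\le2.4$ and $\omega\le A,S$, we have $|G|\le3.4$ and

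$$\mathbb E\langle G,w\rangle^2\le(2\cdot2.4+2\cdot2.4^2)\|\Phi w\|_\nu^2\le25\|\Phi w\|_\nu^2.$$

So $G$ is a 5-residual oracle for $y$. The contribution of $Z$ to (7) is

$$\frac{\lambda_jA}\omega\,\langle y-\widehat y,u_j\rangle_\nu.$$

The prefactor is at most $2$, since $\lambda_jA\le2\lambda_j\rho_j^+\le2S$. Writing $u_j=\sum_lb_l(v_j-v_l)$ and using (8),

$$a(u_j)=\widetilde O\Big(\sqrt k\,h^\alpha\sqrt{\nu(\mathcal X)+\kappa}\Big). \tag{9}$$

*Pieces inside $N_j$.* Here

$$\nu(\mathcal X)\le A\mu(Z)\le2\int_{N_j}\rho_j^+\,d\mu=\widetilde O(\kappa).$$

Theorem 1(a) and (9) bound the expected absolute contribution by $\widetilde O(\sqrt k\,h^\alpha\kappa+T^{-1/2})$.

*Pieces disjoint from $N_j$.* We claim that $y$ satisfies the hypothesis of Lemma 2 with

$$\epsilon_\ell=C\min\{1,2^{-\ell\beta}/\omega\}$$

for a large constant $C$. The bound $|y|\le\epsilon_{-1}$ holds because $\omega\le2L'$. If $C_02^{-\ell\beta}>\omega/5$, the zero polynomial suffices.

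Otherwise, let $q_j$ and $q_\lambda$ be the level-$\ell$ approximants of $\rho_j$ and $\rho_\lambda$ supplied by (T). On $Z$ we have $\rho_\lambda/S\in[0.45,1]$. Therefore $q_\lambda/S\in[0.25,1.2]$, and also $|q_j/A|\le1.2$. The piecewise polynomial

$$\frac{q_j}A\sum_{0\le i<\lceil4\ln n\rceil}\Big(1-\frac{q_\lambda}S\Big)^i$$

has degree at most $P$ and is within $O(2^{-\ell\beta}/\omega+1/n)$ of $y$ on $Z$. Since $1/n\le\kappa\le2^{-\ell\beta}$, the claim follows.

We have $\epsilon_{\ell-1}^2=O(2^{-\ell\beta}/\omega)$ and $\beta\le d$. Lemma 2 thus approximates $y$ within $O(\kappa/\omega)$, using weights of squared norm $\widetilde O(h^{\beta-d}/\omega)$. Repeating these weights $k$ times represents the same function in the features $b\otimes\varphi_Z$, because $\sum_lb_l=1$.

Using (1), (9), $\nu(\mathcal X)\le\omega$ and $\kappa\le\omega$, we obtain

$$a(y)=\widetilde O\big(\sqrt k\,\kappa/\sqrt\omega\big),\qquad a(u_j)=\widetilde O\big(\sqrt k\,h^\alpha\sqrt\omega\big).$$

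The density level $\omega$ cancels in the product. Theorem 1(b) bounds the expected absolute contribution by $\widetilde O(kh^\alpha\kappa+T^{-1/2})$.

There are $O(k\log^2n)$ pieces in total. Both $h^\alpha\kappa$ and $T^{-1/2}$ are $O(T^{-(\alpha+\beta)/(d+\beta)})$, the latter because $2\alpha+\beta\le d$. Summing in (7) completes the proof. ∎

**Proof of Theorem 2.** We may assume $T\ge3$, and hence $k\le n$, since otherwise the bound is trivial. Lemma 1 holds for all sources with probability at least $1-1/n$. Condition on such envelopes, and let

$$\epsilon_{\rm r}=\widetilde O\big(k^{5/2}n^{-(\alpha+\beta)/(d+\beta)}\big)$$

be the bound of Lemma 3.

For each $\lambda\in\Lambda$, Markov's inequality gives $\mathcal L(f_{\lambda,i},\lambda)\le2\epsilon_{\rm r}$ with probability at least $1/2$, independently over blocks $i$. Thus every $\lambda\in\Lambda$ has such a block, except with probability $(n+1)^k2^{-M}\le1/n$.

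The routers $f_{\lambda,i}$ are independent of the scored prompts. Apply Hoeffding's inequality with a union bound over the $k$ domains and $M|\Lambda|$ routers. With probability $1-1/n$,

$$|\widehat{\mathcal L}-\mathcal L|\le\epsilon_{\rm s}=O\big(\sqrt{k\log n/m}\big)$$

for all these routers and all mixtures. By linearity, the same holds for averages of the routers.

On these events, $\widehat{\mathcal L}(f^{(t)},\lambda^{(t)})\le2\epsilon_{\rm r}+k/n+\epsilon_{\rm s}$ in every round. Hedge with gains in $[-1,1]$ has regret $O(\sqrt{n\log k})$ over $n$ rounds. Hence

$$\mathcal E(\bar f)\le2\epsilon_{\rm r}+k/n+2\epsilon_{\rm s}+O\big(\sqrt{\log k/n}\big).$$

The rescaling at the start of Section 3 accounts for the minimum in the exponent. ∎

### B.4 Lower Bound

**Proof of Theorem 3.** Throughout, expert 2 always scores $1/2$ and expert 1 has Bernoulli scores. It suffices to prove the two terms separately.

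*The term $m^{-1/2}$.* Take $\rho_1=\rho_2=1$ and $v_1=\frac12\pm\delta$. The excess regret is $\delta(1-\int f_1)$ under the plus sign and $\delta\int f_1$ under the minus sign. The two expected excess regrets therefore sum to at least $\delta(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the data laws. Their relative entropy is $O(m\delta^2)$. Taking $\delta$ to be a small multiple of $m^{-1/2}$ and applying Pinsker's inequality gives the claim.

*The term $n^{-(\alpha+\beta)/(d+\beta)}$.* Fix a smooth nonzero function $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1/2$, that changes sign under $x_1\mapsto1-x_1$. Fix a smooth probability density $\chi\le3/2$ that vanishes on $\mathcal X_0=\{x_1\le1/4\}$.

Let $h\le1/4$ be a power of two, chosen below. Put $\kappa=h^\beta$ and $\delta=h^\alpha/4$. Tile $\mathcal X_0$ by $h^{-d}/4$ cubes $Q$ with lower corners $x_Q$. For signs $\sigma=(\sigma_Q)$, define

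$$\psi_\sigma(x)=\sum_Q\sigma_Q\,\psi\Big(\frac{x-x_Q}h\Big),\qquad\rho_1=\kappa(1+\psi_\sigma)+(1-\kappa)\chi,$$

$$u_\sigma=\delta\big(\psi_\sigma-\psi_\sigma^2/2\big),\qquad v_1=\tfrac12+u_\sigma.$$

We complete the instance in one of two ways:

- **(I)** $\rho_2=\kappa+(1-\kappa)\chi$ and $\lambda=(1/2,1/2)$;
- **(II)** $\rho_2=2-\rho_1$ and $\lambda=(1-\kappa/2,\kappa/2)$.

Both satisfy Assumption 1 for a constant $L$, and (II) has $\mu=(D_1+D_2)/2$. Since $\int\psi=\int\psi^3=0$, we have $\int\rho_1u_\sigma>0>\int\rho_2u_\sigma$. So each expert is best on its own domain.

We can write $\mathcal L(f,\lambda)=\int_{\mathcal X_0}F_\sigma(x,f_1(x))\,dx$, where

$$F_\sigma(\cdot,t)=(1-t)\lambda_1\rho_1u_\sigma-t\lambda_2\rho_2u_\sigma,\qquad|F_\sigma|\le\kappa\delta.$$

At a point of $Q$, average over the two values of $\sigma_Q$. The average of $\rho_1u_\sigma$ is $\kappa\delta\psi_\sigma^2/2$. The average of $-\rho_2u_\sigma$ is $\kappa\delta\psi_\sigma^2/2$ in (I), and at least $\delta\psi_\sigma^2$ in (II). Thus, if $\sigma$ and $\sigma'$ differ only at $Q$,

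$$F_\sigma(x,t)+F_{\sigma'}(x,t)\ge\kappa\delta\,\psi_\sigma(x)^2/2\qquad\text{for all }x\in Q,\ t\in[0,1].$$

For any learner, it follows that

$$\mathbb E_\sigma\int_QF_\sigma(x,\widehat f_1)\,dx+\mathbb E_{\sigma'}\int_QF_{\sigma'}(x,\widehat f_1)\,dx\ge\kappa\delta h^d\Big(\tfrac12\|\psi\|_2^2-2\,\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\Big). \tag{10}$$

We bound the relative entropy between the two data laws using the $\chi^2$ divergence. Each prompt contributes $O(\kappa h^d)$. Each score on a prompt from $D_i$ contributes $O(\delta^2D_i(Q))$. The total is $O(nh^{d+\beta})$ in (I), and $O(nh^{d+\beta}+mh^{d+2\alpha})$ in (II).

Choose $h$ within a factor of two of a sufficiently small multiple of $n^{-1/(d+\beta)}$. Pinsker's inequality gives $\mathrm{TV}\le\|\psi\|_2^2/8$ in (I), and also in (II) under the stated condition on $m$. Averaging (10) over $\sigma$ and summing over cubes shows that the average of $\mathbb E_\sigma\mathcal L(\widehat f,\lambda)$ is $\Omega(\kappa\delta)=\Omega(h^{\alpha+\beta})$. Since $\mathcal E(\widehat f)\ge\mathcal L(\widehat f,\lambda)$, the theorem follows. ∎

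### B.5 The Balanced Mixture

**Proof of Proposition 1.** Let $N\in\{n-1,n\}$ be odd. From the data, form $N$ independent pairs $(J_t,X_t)$ with $J_t$ uniform and $X_t\sim D_{J_t}$.

Given a test prompt $X_0$, match the $N+1$ prompts as follows. Start at a level with $\Theta(N)$ cubes. Pair the prompts within each cube, pass the at most one leftover to the parent cube, and repeat. Break ties using a uniformly random order. Route $X_0$ to the expert of its partner's domain.

Let $p_i=\rho_i/k$. Given the prompts and the order, the domain labels are independent with laws $p(X_t)$. If each prompt were routed by its partner's label, a pair $(x,x')$ would have total expected regret

$$\langle p(x)-p(x'),\,v(x)-v(x')\rangle=O(|x-x'|^{\alpha+\beta}).$$

At level $\ell$, the procedure forms $O(2^{\ell d})$ pairs, each of diameter $O(2^{-\ell})$. Since $\alpha+\beta<d$, the total over all pairs is $O(N^{1-(\alpha+\beta)/d})$. By exchangeability, the expected regret at $X_0$ is the expected total divided by $N+1$. ∎
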